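\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cJ}{\mathcal J}
\newcommand{\code}{\mathscr C_n}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\op}[1]{\left\|#1\right\|}
\newcommand{\xn}[1]{\left\|#1\right\|_{\mathrm x}}
\newcommand{\tU}{\widetilde U}
\newcommand{\tP}{\widetilde\Pi}
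\newcommand{\tR}{\widetilde R}
\newcommand{\tp}{\widetilde p}
\newcommand{\marg}{\mathrm{marg}}
\newcommand{\wc}{\mathrm{wc}}
\newcommand{\Ic}{I_{\mathrm c}}
\newcommand{\ii}{\mathrm i}
\title{\Large\bfseries A single-letter strong converse exponent near capacity for private communication over almost every degradable quantum channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Above the private capacity of a finite-dimensional quantum channel, the fidelity between the output of a code and an ideal secret key decays exponentially. The known formula for the optimal exponent requires an optimization over arbitrarily many channel uses. We remove this regularization for every degradable channel whose complement is a nonconstant interior point of the set of antidegradable channels, at all rates in a channel-dependent interval above capacity. For fixed input and environment dimensions, these channels form an open dense set of full measure. The exponent is the Legendre transform of the scaled sandwiched R\'enyi coherent information of one channel use, and the converse holds at every blocklength without a prefactor. Consequently, the R\'enyi private information of these channels is additive for orders slightly above one. We also determine the single-letter exponent on the same interval when the ideal environment state must equal the actual marginal. The proof interpolates between the projection onto the range of a tilted Stinespring isometry and operators built from extensions of its complementary channel. Neither the interior assumption nor the restriction on the rate can be omitted. For erasure probabilities between zero and one half, the formula exceeds the true exponent by $\exp[-\Theta(1/\Delta)]$ at a small rate gap $\Delta$, and we determine this excess up to a constant factor.
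\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Background and motivation}
In private communication over a quantum channel, a message must reach the receiver while remaining hidden from the environment. The optimal rate is a regularized difference of mutual informations~\cite{CWY,Devetak}. For a degradable channel the regularization disappears, and the private capacity is the maximum coherent information of a single use~\cite{DS,Smith}. It is natural to ask whether a single use also determines how fast communication fails above capacity.

Morgan and Winter proved a pretty strong converse for degradable channels~\cite{MW}, and Ref.~\cite{WTB} derived converse bounds from privacy tests. Kondra et al.\ obtained an exponential strong converse for the quantum capacity of degradable channels~\cite{KBK}. Wilde extended it to private communication, under three joint fidelity criteria~\cite[Theorem~2.1]{Wilde}. That theorem provides a positive exponent, and Ref.~\cite{Wilde} asks for the optimal one, mentioning the erasure channel as a test case.

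Exponential strong converses are now known for all finite-dimensional channels. Cheng and Tomamichel treated quantum and classical communication~\cite{CT}, and the blowing-up method of Beigi and Tomamichel also covers private communication~\cite{BT}. The result closest to ours is due to Cheng, Hirche, and Tomamichel~\cite{CHT}. They expressed the exact exponent of the optimized joint fidelity through a regularized R\'enyi private information, and they asked for classes of channels for which this quantity is additive. Second-order asymptotics for the erasure channel are studied in Ref.~\cite{WildeErasure}.

The usual proof of additivity for degradable channels relies on the chain rule and strong subadditivity of the von Neumann entropy. It does not carry over to R\'enyi orders above one, and a different use of degradability is needed.

\subsection{Summary of results}
The performance of private codes is determined by the complementary channel. For fixed input and environment dimensions, the complements of degradable channels form a convex body. We call a degradable channel \emph{interior} if its complement is an interior point of this body. Almost every degradable channel is interior in the sense of Lebesgue measure on the body. Every degradable channel becomes interior when its environment output is slightly depolarized. The erasure, amplitude damping, and dephasing channels lie on the boundary.

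Theorem~\ref{thm:main} treats every interior channel with a nonconstant complement. It gives the exact exponent in single-letter form on an interval of rates above capacity, for each of the three criteria of Ref.~\cite{Wilde}. The optimized and worst-case criteria have the same exponent. The actual-marginal criterion, which the formula of Ref.~\cite{CHT} does not address, requires one further single-letter optimization. Corollary~\ref{cor:additive} shows that the R\'enyi private and coherent informations of these channels are additive and equal for orders slightly above one. This answers the question of Ref.~\cite{CHT} in that range of orders.

Two examples show how far the formula extends. For complements of full-rank entanglement-breaking Pauli channels, we obtain the exponent at all rates (Corollary~\ref{cor:pauli}). For erasure probabilities in $(0,1/2)$, the formula is correct to every order in the rate gap, but it fails at every rate slightly above capacity (Theorem~\ref{thm:erasure}). The second example also implies that the formula cannot hold at all rates for all interior channels.

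The proof uses several earlier ideas. Lemma~\ref{lem:test} recasts the shield-independent overlap bound of Ref.~\cite{Wilde}, which extends the no-cloning estimate of Ref.~\cite{KBK}. Our tilted isometries are channel versions of the tilted states of Ref.~\cite{CT}, and the direct part is a change-of-channel argument in the spirit of Refs.~\cite{MO,CHT}. Complex interpolation is a standard tool for sandwiched divergences~\cite{Beigi}. Interpolation between the operator norm and a causal norm appears in Ref.~\cite{RCMI}, in a study of conditional mutual information. The step that makes our converse exact is Lemma~\ref{lem:disc}. It constructs a holomorphic family of operators that all come from true extensions of the complementary channel along one boundary line. The interpolation therefore loses nothing per channel use.

\subsection{Paper organization}
Section~\ref{sec:setup} states the main theorem. Section~\ref{sec:test} bounds the test associated with a code. Section~\ref{sec:tilt} introduces tilted channels and proves achievability. Section~\ref{sec:kernel} constructs the holomorphic family. Section~\ref{sec:converse} proves the main theorem and treats the examples, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:analytic} shows that the single-letter optimizers depend analytically on the order.

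\section{Preliminaries and the main theorem}\label{sec:setup}
Hilbert spaces are finite dimensional, logarithms are natural, and identity factors are often suppressed. We write $\op{\cdot}$ for the operator norm, $\op{Z}_p\coloneqq(\Tr|Z|^p)^{1/p}$ for $p>0$, and $\pi_E\coloneqq I_E/|E|$. The entropy and relative entropy are denoted by $H$ and $D$. The fidelity $F(\omega,\xi)\coloneqq\op{\sqrt\omega\sqrt\xi}_1^2$ of positive semidefinite operators is monotone and homogeneous of degree one in each argument. It satisfies
\begin{equation}\label{eq:move}
 F(Z\omega Z^\dagger,\xi)=F(\omega,Z^\dagger\xi Z).
\end{equation}

Fix an isometry $U\colon A\to BE$, with channel $\cN(\rho)\coloneqq\Tr_E[U\rho U^\dagger]$ and complement $\cM(\rho)\coloneqq\Tr_B[U\rho U^\dagger]$. Set
\[
 \Ic(\rho)\coloneqq H(\cN(\rho))-H(\cM(\rho)),\qquad q\coloneqq\max_\rho\Ic(\rho).
\]
The channel is \emph{degradable} if $\cM=\mathcal D\circ\cN$ for a channel $\mathcal D$. Its private capacity is then $q$~\cite{DS,Smith}.

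Given an orthonormal basis $(\ket e)_e$ of $E$, define $T\colon AE\to B$ by $T(\ket a\ket e)\coloneqq\bra e_EU\ket a$. Then
\begin{equation}\label{eq:T}
 \cN(\rho)=T(\rho\otimes I_E)T^\dagger,
\end{equation}
and $T^\dagger T$ is the transposed Choi operator of $\cM$. We restrict $B$ to the support of $\cN(I_A)$, which does not affect any code. We call such an isometry \emph{minimal}. In this case $T$ is onto, and the vectors $x_EU\ket a$, with $x$ an operator on $E$, span $BE$. Every other dilation of $\cM$ has the form $(W\otimes I_E)U$ for an isometry $W$ defined on $B$. We refer to this fact as Stinespring uniqueness.

\subsection{Three joint criteria and their exponents}
An unassisted $(n,M)$ private code $\code$ consists of states $\rho^1,\ldots,\rho^M$ on $A^n$ and a measurement $(\Lambda^m)_{m=1}^M$ on $B^n$. Set
\[
 \omega^m\coloneqq\Tr_{B^n}\bigl[\Lambda^mU^{\otimes n}\rho^mU^{\dagger\otimes n}\bigr],\qquad
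 \overline\omega\coloneqq\frac1M\sum_m\cM^{\otimes n}(\rho^m).
\]
For a uniform message, the fidelity between the actual message--estimate--environment state and an ideal key with independent environment state $\xi$ is
\[
 f(\code,\xi)\coloneqq\Bigl(\frac1M\sum_m\sqrt{F(\omega^m,\xi)}\Bigr)^2.
\]
The optimized, worst-case, and actual-marginal fidelities are
\[
 f(\code)\coloneqq\max_\xi f(\code,\xi),\qquad
 f_\wc(\code)\coloneqq\max_\xi\min_mF(\omega^m,\xi),\qquad
 f_\marg(\code)\coloneqq f(\code,\overline\omega).
\]
They equal $1-\varepsilon$, $1-\varepsilon_{\max}$, and $1-\varepsilon_\marg$ in the notation of Ref.~\cite{Wilde}. The last two are at most the first. For $R\ge0$, the strong converse exponent is
\[
 \gamma(R)\coloneqq\lim_{n\to\infty}-\frac1n\ln\sup\{f(\code):M\ge e^{nR}\},
\]
and $\gamma_\wc$ and $\gamma_\marg$ are defined in the same way. All three fidelities are supermultiplicative under products of codes, so the limits exist by Fekete's lemma. Appending an $L$-valued message that the receiver guesses at random divides each fidelity by $L$. Hence each exponent satisfies
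\begin{equation}\label{eq:padding}
 \gamma(R)\le\gamma(R')\le\gamma(R)+R'-R\qquad(R\le R').
\end{equation}

\subsection{Interior degradable channels}
An \emph{extension} of $\cM$ is a channel $\cG\colon A\to E_1E_2$ whose two marginals both equal $\cM$. Applying a degrading channel to $B$ produces an extension. Conversely, an extension gives a degrading channel by Stinespring uniqueness. Thus, for fixed $A$ and $E$, the complements of degradable channels form the compact convex set $\mathfrak A$ of channels that have an extension. These are the antidegradable channels from $A$ to $E$.

We call $\cN$ \emph{interior} if $\cM$ has an extension with positive definite Choi operator.

\begin{lemma}[Interior channels are generic]\label{lem:generic}
The channel $\cN$ is interior if and only if $\cM$ is an interior point of $\mathfrak A$ in the real affine space of Hermiticity- and trace-preserving maps. Such points form an open dense subset of $\mathfrak A$ with full Lebesgue measure.
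\end{lemma}
\begin{proof}
Let $\cG$ be a positive definite extension. If $\widetilde\cM$ is close to $\cM$, then
\begin{equation}\label{eq:perturb}
 \widetilde\cG(\rho)\coloneqq\cG(\rho)+(\widetilde\cM-\cM)(\rho)\otimes\pi_E+\pi_E\otimes(\widetilde\cM-\cM)(\rho)
\end{equation}
is a positive definite extension of $\widetilde\cM$. Conversely, every interior point has the form $(1-\epsilon)\cM'+\epsilon\,\pi_E\Tr$ with $\cM'\in\mathfrak A$ and $0<\epsilon<1$. Every map of this form has the positive definite extension $(1-\epsilon)\cG'+\epsilon\,(\pi_E\otimes\pi_E)\Tr$, where $\cG'$ extends $\cM'$. This also proves density. Finally, the boundary of a convex body has measure zero.
\end{proof}

\subsection{Main result}
For $0<s\le1$ and $Z\ge0$, the reverse H\"older inequality gives
\begin{equation}\label{eq:holder}
 \op Z_{1/(1+s)}=\inf_\tau\Tr[Z\tau^{-s}],
\end{equation}
where $\tau$ ranges over positive definite states. If $Z>0$, the infimum is attained at $\tau\propto Z^{1/(1+s)}$. For states $\rho_A$ and $\sigma_E$ and an operator $Y>0$ on $E$, put $U_Y\coloneqq Y^{-1/2}U$ and
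\begin{equation}\label{eq:g}
 g_s(\rho,\sigma,Y)\coloneqq\op{\Tr_E[\sigma^sU_Y\rho U_Y^\dagger]}_{1/(1+s)}
 =\inf_\tau\Tr\bigl[U_Y\rho U_Y^\dagger(\tau^{-s}\otimes\sigma^s)\bigr].
\end{equation}
Our two single-letter functions are
\begin{equation}\label{eq:psi}
 \psi(s)\coloneqq\ln\max_{\rho,\sigma}g_s(\rho,\sigma,I),\qquad
 \psi_\marg(s)\coloneqq\inf_{\substack{Y>0\\ \cM^\dagger(Y)=I}}\ln\max_{\rho,\sigma}g_s(\rho,\sigma,Y).
\end{equation}
By duality of sandwiched conditional entropies~\cite{MDSFT,Beigi}, $\psi(s)=sQ^{(1)}_\alpha(\cN)$ with $\alpha=1/(1-s)$. Here $Q_\alpha^{(1)}$ is the sandwiched R\'enyi coherent information of one channel use, as in Ref.~\cite{CT}.

For an interior channel, $\Ic$ has a unique maximizer $\rho_*$ (Lemma~\ref{lem:nondegenerate}). Let $\tau_*$ and $\sigma_*$ be the marginals of $\theta_*\coloneqq U\rho_*U^\dagger$ on $B$ and $E$, and set $\iota\coloneqq\ln\sigma_*-\ln\tau_*-q$. Define
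\[
 v\coloneqq\Tr[\theta_*\iota^2],\qquad
 v_\marg\coloneqq\min_{y=y^\dagger,\ \cM^\dagger(y)=0}\Tr\bigl[\theta_*\bigl((\iota-y_E)^2+y_E^2\bigr)\bigr].
\]
Since $(\iota-y)^2+y^2=\frac12\iota^2+\frac12(\iota-2y)^2$, we have $v/2\le v_\marg\le v$.

\begin{theorem}[Single-letter strong converse exponents]\label{thm:main}
Let $\cN$ be an interior degradable channel whose complement is not a constant channel. There are $s_0\in(0,1)$ and $R_0>q$, depending only on the channel, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For all $0<s\le s_0$ and all $n,M\ge1$, every $(n,M)$ private code satisfies
\begin{equation}\label{eq:main-bound}
 f(\code)\le M^{-s}e^{n\psi(s)},\qquad f_\marg(\code)\le M^{-s}e^{n\psi_\marg(s)}.
\end{equation}
\item For all $q\le R\le R_0$,
\begin{equation}\label{eq:main}
 \gamma(R)=\gamma_\wc(R)=\sup_{0<s\le1}\{sR-\psi(s)\},\qquad
 \gamma_\marg(R)=\sup_{0<s\le1}\{sR-\psi_\marg(s)\}.
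\end{equation}
\item We have $v>0$. The exponents are real analytic on $[q,R_0]$, and
\[
 \gamma(q+\Delta)=\frac{\Delta^2}{2v}+O(\Delta^3),\qquad
 \gamma_\marg(q+\Delta)=\frac{\Delta^2}{2v_\marg}+O(\Delta^3).
\]
\end{enumerate}
\end{theorem}

A constant complement means that $\cN$ is noiseless. For $|A|,|E|\ge2$, this excludes only a closed set of measure zero. If $\cM^\dagger$ is injective, then $Y=I$ is forced in~\eqref{eq:psi}, and the three exponents in~\eqref{eq:main} coincide.

\section{Privacy tests and an exchange norm}\label{sec:test}
This section assigns to each code a completely positive map with two norm bounds. The converse will use no other property of the code.

Every operator $K$ on $BE$ can be written as
\begin{equation}\label{eq:exchange}
 K(\ket u_B\otimes\ket w_E)=\sum_ja_j\ket w\otimes b_j^\dagger\ket u,\qquad a_j,b_j\colon E\to B,
\end{equation}
as one sees by expanding in matrix units. Each term exchanges the contents of $B$ and $E$. Define
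\[
 \xn K\coloneqq\inf\Bigl\|\sum_ja_j^\dagger a_j\Bigr\|^{1/2}\Bigl\|\sum_jb_j^\dagger b_j\Bigr\|^{1/2},
\]
with the infimum over all representations~\eqref{eq:exchange}. This is a Haagerup tensor norm~\cite{ER}. We need three elementary properties. The triangle inequality follows by balancing the two factors and concatenating representations. Tensoring representations gives $\xn{K^{\otimes n}}\le\xn K^n$. Finally, $\xn K$ is unchanged when $K$ is multiplied on either side by a product unitary $u_B\otimes u_E$, because the factors can be absorbed into $a_j$ and $b_j$.

\begin{lemma}[The test map of a code; cf.\ Ref.~\cite{Wilde}, Section 3]\label{lem:test}
Fix an $(n,M)$ code and a state $\xi$ on $E^n$, and set $L_m\coloneqq\sqrt{\Lambda^m}$. There are a system $S$, a purification $\ket\chi_{SB^nE^n}$ of $\xi$, and unitaries $V_m$ on $SB^n$ such that the map
\[
 \cT(K)\coloneqq\frac1M\sum_mV_mL_mKL_mV_m^\dagger,
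\]
defined for operators $K$ on $B^nE^n$, satisfies
\begin{equation}\label{eq:test}
 f(\code,\xi)\le\bra\chi\cT\bigl((UU^\dagger)^{\otimes n}\bigr)\ket\chi,\qquad
 \op{\cT(K)}\le\op K,\qquad
 \op{\cT(K)}\le\frac{\xn K}M.
\end{equation}
\end{lemma}
\begin{proof}
Take $S$ large enough to purify $\xi$ and every $\rho^m$, and let $\ket{\phi_m}_{SA^n}$ purify $\rho^m$. The vector $L_mU^{\otimes n}\ket{\phi_m}$ purifies $\omega^m$. Uhlmann's theorem gives unitaries $V_m$ with
\[
 \sqrt{F(\omega^m,\xi)}=\bigl|\bra\chi V_mL_mU^{\otimes n}\ket{\phi_m}\bigr|\le\op{U^{\dagger\otimes n}L_mV_m^\dagger\ket\chi}.
\]
Averaging and applying Cauchy--Schwarz proves the first bound. The second holds because each $V_mL_m$ is a contraction.

For the third, write $B,E$ for $B^n,E^n$. Factoring a sum into a row, a diagonal matrix, and a column gives
\begin{equation}\label{eq:rowcol}
 \Bigl\|\sum_jb_j^\dagger Z_ja_j\Bigr\|\le\Bigl\|\sum_jb_j^\dagger b_j\Bigr\|^{1/2}\max_j\op{Z_j}\,\Bigl\|\sum_ja_j^\dagger a_j\Bigr\|^{1/2}.
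\end{equation}
Let $B'\cong B$, let $\mathbb F$ be the swap on $BB'$, and regard $a_j,b_j$ in~\eqref{eq:exchange} as maps into $B'$. Then $K=\sum_jb_j^\dagger\mathbb Fa_j$. Since $a_j$ and $b_j$ do not act on $SB$,
\[
 \cT(K)=\frac1M\sum_jb_j^\dagger Za_j,\qquad Z\coloneqq\sum_mV_mL_m\mathbb FL_mV_m^\dagger.
\]
Let $L'_m$ and $V'_m$ be the copies of $L_m$ and $V_m$ on $B'$ and $SB'$. Moving the swap to the right gives
\[
 Z=\sum_mV_mL_mL'_mV_m'^\dagger\,\mathbb F=\sum_mL'_m\bigl(V_mV_m'^\dagger\bigr)L_m\,\mathbb F.
\]
Only operators on disjoint systems have been commuted. Each $V_mV_m'^\dagger$ is unitary and $\sum_mL_m^2=I$, so~\eqref{eq:rowcol} gives $\op Z\le1$. A second application of~\eqref{eq:rowcol} completes the proof.
\end{proof}

\section{Tilted channels and achievability}\label{sec:tilt}
The optimizers in~\eqref{eq:psi} define a second isometry on the same spaces. Codes for this isometry give the direct part of the theorem. Its extensions will give the converse.

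\subsection{Tilts and supporting lines}
Let $0<s\le1$ and $Y>0$. An \emph{$(s,Y)$-tilt} consists of positive definite states $\rho_A,\tau_B,\sigma_E$ and a number $G>0$ such that
\begin{equation}\label{eq:tilt}
 \tU\coloneqq G^{-1/2}\bigl(\tau^{-s/2}\otimes\sigma^{s/2}Y^{-1/2}\bigr)U
\end{equation}
is an isometry and $\tU\rho\tU^\dagger$ has marginals $\tau$ and $\sigma$. The isometry $\tU$ is minimal because $\tau>0$. We write
\[
 \tP\coloneqq\tU\tU^\dagger,\qquad X\coloneqq\tau\otimes\sigma^{-1},\qquad
 \tR\coloneqq H(\tau)-H(\sigma),\qquad \xi_0\coloneqq Y^{-1/2}\sigma Y^{-1/2}.
\]

We treat two cases together. In the \emph{optimized case}, set $\cY\coloneqq\{0\}$, and let $\psi_\bullet,\gamma_\bullet,v_\bullet$ stand for $\psi,\gamma_\wc,v$. In the \emph{marginal case}, let $\cY$ be the space of Hermitian $y$ with $\cM^\dagger(y)=0$, and let these symbols stand for $\psi_\marg,\gamma_\marg,v_\marg$. A tilt is \emph{matched} if $Y\in I+\cY$ and, in the marginal case, $\xi_0=\cM(\rho')$ for some state $\rho'$. In both cases, $\xi_0$ is then a state with $\Tr[Y'\xi_0]=1$ for every $Y'\in I+\cY$.

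\begin{lemma}[Supporting line]\label{lem:line}
Every matched $(s,Y)$-tilt satisfies $\psi_\bullet(r)\ge\ln G+(r-s)\tR$ for all $0<r\le1$.
\end{lemma}
\begin{proof}
Fix a positive definite $Y'\in I+\cY$, and put $C\coloneqq Y^{-1/2}\sigma^{1/2}$, so that $\xi_0=CC^\dagger$. Both $\sigma'\coloneqq Y'^{1/2}\xi_0Y'^{1/2}$ and $\zeta\coloneqq C^\dagger Y'C$ are states. The identity $(ZZ^\dagger)^r=Z(Z^\dagger Z)^{r-1}Z^\dagger$ gives $Y'^{-1/2}\sigma'^rY'^{-1/2}=C\zeta^{r-1}C^\dagger$. By~\eqref{eq:g} and~\eqref{eq:tilt},
\[
 g_r(\rho,\sigma',Y')=G\inf_{\tau'}\Tr\Bigl[\tU\rho\tU^\dagger\bigl(\tau^{s/2}\tau'^{-r}\tau^{s/2}\otimes\sigma^{(1-s)/2}\zeta^{-(1-r)}\sigma^{(1-s)/2}\bigr)\Bigr].
\]
For positive definite states $\mu,\nu$ and $a,b\ge0$, we have
\[
 \Tr\bigl[\mu\ln(\mu^{a/2}\nu^{-b}\mu^{a/2})\bigr]\ge\Tr[\mu(a\ln\mu-b\ln\nu)]\ge(b-a)H(\mu).
\]
The first step is the logarithmic trace inequality of Hiai and Petz~\cite{HP}, and the second is $D(\mu\|\nu)\ge0$. Apply Jensen's inequality $\ln\Tr[\theta Z]\ge\Tr[\theta\ln Z]$, followed by this estimate on each tensor factor. The result is $\ln g_r(\rho,\sigma',Y')\ge\ln G+(r-s)H(\tau)+(s-r)H(\sigma)$.
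\end{proof}

\subsection{Existence of tilts}
Call $\cN$ \emph{nondegenerate} if $\Ic$ has a unique maximizer $\rho_*$, the states $\rho_*,\tau_*,\sigma_*$ are positive definite, and the Hessian of $\Ic$ at $\rho_*$ is negative definite on traceless directions.

\begin{lemma}\label{lem:nondegenerate}
Every interior channel is nondegenerate. If its complement is not constant, then $q>0$ and $v>0$.
\end{lemma}
\begin{proof}
The Choi operator of $\cM$ is positive definite, so $T$ in~\eqref{eq:T} is invertible. Hence $|B|=|A||E|$, the map $\cN$ is injective, and $\cN(\rho)$ is singular exactly when $\rho$ is. Mixing a singular $\rho$ with $\pi_A$ at a small weight $t$ raises $H(\cN(\rho))$ by order $t\ln(1/t)$. It changes $H(\cM(\rho))$ by only $O(t)$, because all outputs of $\cM$ are positive definite. Thus every maximizer $\rho_*$ is positive definite.

Let $\cG$ be a positive definite extension. For small $\epsilon>0$, the map $(\cG-\epsilon\,\cM\otimes\pi_E)/(1-\epsilon)$ is a channel with first marginal $\cM$. By Stinespring uniqueness, its second marginal is $\mathcal D'\circ\cN$ for a channel $\mathcal D'$. Therefore $\cM=(1-\epsilon)\mathcal D'\circ\cN+\epsilon\,\pi_E\Tr$. Stationarity at $\rho_*$, joint convexity, data processing, and Pinsker's inequality give
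\[
 q-\Ic(\rho)=D(\cN(\rho)\|\tau_*)-D(\cM(\rho)\|\sigma_*)\ge\epsilon D(\cN(\rho)\|\tau_*)\ge\frac\epsilon2\op{\cN(\rho-\rho_*)}_1^2.
\]
Injectivity of $\cN$ now proves nondegeneracy. If $\cM$ is not constant, then $|A|\ge2$, and a pure $\rho$ in this inequality gives $q>0$.

Suppose that $v=0$. Let $\ket\phi_{A'BE}$ be the output for a purification of $\rho_*$, with $A'\cong A$. Then $\iota\ket\phi=0$, so $\sigma_*\ket\phi=e^q\tau_*\ket\phi=e^q\phi_{A'E}\ket\phi$ by the Schmidt decomposition. Since $\phi_{A'E}>0$, this forces $\phi_{A'E}=e^{-q}I_{A'}\otimes\sigma_*$. Hence $\cM$ is constant.
\end{proof}

The next lemma is an application of the implicit function theorem. Its proof is in Appendix~\ref{app:analytic}.

\begin{lemma}[Analytic family of tilts]\label{lem:analytic}
Let $\cN$ be nondegenerate. In either case, there is a matched $(s,Y_s)$-tilt for every sufficiently small $s>0$, in which $(\rho_s,\sigma_s)$ is the unique maximizer of $g_s(\cdot,\cdot,Y_s)$. The data $(\rho_s,\tau_s,\sigma_s,Y_s,G_s)$ extend real analytically to $s=0$, where they equal $(\rho_*,\tau_*,\sigma_*,I,1)$. Moreover,
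\[
 \ln G_s=\psi_\bullet(s)=sq+\tfrac12s^2v_\bullet+O(s^3),\qquad \tR_s=\psi_\bullet'(s).
\]
\end{lemma}

\subsection{Returning to the original channel}
We use the private coding theorem in its random-coding form~\cite{Devetak,CWY}. Let an isometry send $\rho$ to a state with marginals $\tau$ and $\sigma$, and let $0\le R<H(\tau)-H(\sigma)$. Random codes with $2\lceil e^{nR}\rceil$ messages, built from the eigenvectors of $\rho$, have the following properties. Averaged over codes and messages, the decoding error tends to zero, and so does the trace distance between the environment state of a message and $\sigma^{\otimes n}$. The averaged input state is within $o(1)$ of $\rho^{\otimes n}$ in trace norm.

\begin{proposition}[Achievability]\label{prop:direct}
Every matched $(s,Y)$-tilt with $\tR>0$ satisfies $\gamma_\bullet(\tR)\le s\tR-\ln G$.
\end{proposition}
\begin{proof}
Fix $0\le R<\tR$ and $\delta>0$. In this proof, a subscript $n$ denotes a tensor power. Define the spectral projections
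\[
 P_B\coloneqq\{\tau_n\ge e^{-n(H(\tau)+\delta)}\},\qquad P_E\coloneqq\{\sigma_n\le e^{-n(H(\sigma)-\delta)}\},\qquad P\coloneqq P_B\otimes P_E.
\]
By the law of large numbers, $P$ accepts $(\tU\rho\tU^\dagger)^{\otimes n}$ with probability tending to one. Apply random coding to $\tU$. Select a code for which the decoding error, the secrecy error, and the rejection probability of $P$ have vanishing average sum, and discard the worse half of its messages. The gentle measurement lemma shows that the remaining code $(\rho^m,\widetilde\Lambda^m)_m$ satisfies
\begin{equation}\label{eq:tilted-code}
 \min_mF\bigl(\Tr_{B^n}[\widetilde\Lambda^mP\tU_n\rho^m\tU_n^\dagger P],\sigma_n\bigr)\longrightarrow1.
\end{equation}

The operators
\[
 C_B\coloneqq e^{-ns(H(\tau)+\delta)/2}P_B\tau_n^{-s/2},\qquad C_E\coloneqq e^{ns(H(\sigma)-\delta)/2}P_E\sigma_n^{s/2}
\]
are positive contractions. By~\eqref{eq:tilt},
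\[
 (C_B\otimes C_EY_n^{-1/2})U_n=\sqrt c\,P\tU_n,\qquad c\coloneqq G^ne^{-ns(\tR+2\delta)}.
\]
Use the same inputs on the original channel, together with any measurement satisfying $\Lambda^m\ge C_B\widetilde\Lambda^mC_B$. Since $C_E$ commutes with $\sigma_n$, we have $\xi_0^{\otimes n}\ge Y_n^{-1/2}C_E\sigma_nC_EY_n^{-1/2}$. Monotonicity of fidelity, \eqref{eq:move}, and~\eqref{eq:tilted-code} yield
\[
 \min_mF(\omega^m,\xi_0^{\otimes n})\ge c\,(1-o(1)).
\]
This is the required bound on $f_\wc$ in the optimized case.

In the marginal case, double the number of messages. Encode each new message as $\rho'^{\otimes n}$, and never output it at the decoder. Then $\overline\omega\ge\frac12\xi_0^{\otimes n}$, so $f_\marg\ge c\,(1-o(1))/8$. In both cases, let $\delta\downarrow0$ and $R\uparrow\tR$, and use~\eqref{eq:padding}.
\end{proof}

\section{Extension kernels}\label{sec:kernel}
We now express degradability through operators on $BE$. Each extension of the complement gives an operator with a controlled exchange norm. For an interior channel, there are enough of these operators to reach $\tP$ by analytic continuation.

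\subsection{The kernel of an extension}
Let $\tU\colon A\to BE$ be a minimal isometry with complement $\widetilde\cM$. To an operator $K$ on $BE$, associate the linear map from operators on $E_1E_2$ to operators on $A$ given by
\begin{equation}\label{eq:Gamma}
 \Gamma_K(x\otimes y)\coloneqq\tU^\dagger x_E\,K\,y_E\tU.
\end{equation}
By minimality, $K\mapsto\Gamma_K$ is injective. We call $K$ an \emph{extension kernel} of $\tU$ if $\Gamma_K=\cG^\dagger$ for an extension $\cG$ of $\widetilde\cM$. The extension need not be symmetric, and $K$ need not be Hermitian.

\begin{lemma}\label{lem:kernel}
Every extension of $\widetilde\cM$ has a kernel $K$. It satisfies $\op K\le1$ and $K\tU=K^\dagger\tU=\tU$. If $\tU\rho\tU^\dagger$ has positive definite marginals $\tau$ and $\sigma$, and $X=\tau\otimes\sigma^{-1}$, then
\begin{equation}\label{eq:kernel-norm}
 \xn{X^{1/2}KX^{1/2}}\le1.
\end{equation}
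\end{lemma}
\begin{proof}
Let $Z\colon A\to E_0E_1E_2$ dilate the extension. Stinespring uniqueness, applied to each marginal, gives isometries $W_1,W_2\colon BE\to E_0E_1E_2$ with $W_1\tU=W_2\tU=Z$. They have the form
\[
 W_1(\ket u\ket w)=\sum_j\ket j\otimes\ket w\otimes l_j\ket u,\qquad
 W_2(\ket u\ket w)=\sum_j\ket j\otimes r_j\ket u\otimes\ket w,
\]
where $l_j,r_j\colon B\to E$. Set $K\coloneqq W_1^\dagger W_2$. Then $\Gamma_K(x\otimes y)=Z^\dagger(x_{E_1}\otimes y_{E_2})Z$, so $K$ is the kernel. It is a contraction, and both $K$ and $K^\dagger$ fix the range of $\tU$.

The operator $K$ has the form~\eqref{eq:exchange} with $a_j=l_j^\dagger$ and $b_j=r_j^\dagger$. Hence $X^{1/2}KX^{1/2}$ has that form with
\[
 a_j=\tau^{1/2}l_j^\dagger\sigma^{-1/2},\qquad b_j=\tau^{1/2}r_j^\dagger\sigma^{-1/2}.
\]
The sums $\sum_jl_j\tau l_j^\dagger$ and $\sum_jr_j\tau r_j^\dagger$ are the marginals of $Z\rho Z^\dagger$ on $E_2$ and $E_1$, and both equal $\sigma$. Thus $\sum_ja_j^\dagger a_j=\sum_jb_j^\dagger b_j=I_E$, which proves~\eqref{eq:kernel-norm}.
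\end{proof}

\subsection{A holomorphic family with extension kernels on its boundary}
The construction starts at $\tP$ and moves toward a fixed extension kernel as $\re z$ increases. On the line $\re z=1$, a small error remains. Left uncorrected, this error would contribute a factor exponential in $n$ to the converse. We add its Schwarz reflection, which makes the associated map Hermiticity preserving. Positive definiteness of the Choi operator then makes the map an exact extension.

\begin{lemma}[Exact holomorphic family]\label{lem:disc}
Let $\cN$ be interior, and let $\tU_s\colon A\to BE$ be isometries with $\tU_s\to U$ as $s\downarrow0$. For every sufficiently small $s>0$, there is a bounded continuous operator-valued function $K(z)$ on $0\le\re z\le1$, holomorphic in the interior, such that
\[
 K(s)=\tU_s\tU_s^\dagger,\qquad \op{K(\ii t)}\le1,\qquad K(1+\ii t)\text{ is an extension kernel of }\tU_s
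\]
for all $t\in\mathbb R$.
\end{lemma}
\begin{proof}
\emph{Step 1: a real ball of extension kernels.}
Let $\tU$ be an isometry close to $U$, and set $\tP=\tU\tU^\dagger$. Then $\tU$ is minimal. Since $|B|=|A||E|$, the injective linear map $K\mapsto\Gamma_K$ acts between two spaces of dimension $|A|^2|E|^4$. It is therefore bijective, and its inverse depends continuously on $\tU$. Define a conjugate-linear involution $K\mapsto K^\sharp$ by
\[
 \Gamma_{K^\sharp}(w)\coloneqq\Gamma_K(w^\dagger)^\dagger.
\]
Thus $K=K^\sharp$ exactly when $\Gamma_K$ has a Hermitian Choi operator.

Let $\cJ\coloneqq\{J:J\tP=\tP J=0\}$. By minimality, $J\in\cJ$ if and only if $\Gamma_J$ vanishes on all operators $x\otimes I$ and $I\otimes y$. In particular, $\cJ$ is invariant under $\sharp$, and its $\sharp$-fixed elements span it over $\mathbb C$.

Let $K_0$ be the kernel of the positive definite extension~\eqref{eq:perturb}. Adding $J\in\cJ$ to $K_0$ changes neither marginal. If $J=J^\sharp$ is small, the Choi operator also remains positive. Hence there is $r>0$, uniform for $\tU$ near $U$, such that
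\begin{equation}\label{eq:ball}
 J=J^\sharp\in\cJ,\quad\op J\le r\quad\Longrightarrow\quad K_0+J\text{ is an extension kernel of }\tU.
\end{equation}

\emph{Step 2: a strict contraction.}
By Lemma~\ref{lem:kernel}, $J_0\coloneqq\tP-K_0$ belongs to $\cJ$. We claim that $\op{J_0}<1$. Otherwise there is a unit vector $u$ with $\tP u=0$ and $\op{K_0u}=1$. For $J$ as in~\eqref{eq:ball}, both $K_0+J$ and $K_0-J$ are contractions. The parallelogram law then gives $Ju=0$. By linearity, $Ju=0$ for all $J\in\cJ$, which fails for $J=I-\tP$.

By continuity, there are constants $0<\kappa<1$ and $c<\infty$ such that $\op{J_0}\le\kappa$ and $\|J_0^\sharp\|\le c$ for all $\tU$ near $U$.

\emph{Step 3: reflection.}
Fix $\nu\in(\kappa,1)$ and take $\tU=\tU_s$, with $s<1$. Define
\begin{equation}\label{eq:blaschke}
 \beta_\nu(u)\coloneqq\frac{\nu-u}{1-\nu u},\qquad
 h_s(z)\coloneqq1-\frac{\beta_\nu(\nu^{z/s})}{\beta_\nu(\nu^{(2-s)/s})}\quad(\re z\ge0).
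\end{equation}
The map $\beta_\nu$ preserves the closed unit disc, with $\beta_\nu(\nu)=0$ and $\beta_\nu(0)=\nu$. Therefore $h_s$ is bounded and holomorphic, and
\[
 h_s(s)=1,\qquad h_s(2-s)=0,\qquad h_s(\bar z)=\overline{h_s(z)}.
\]
As $s\downarrow0$, it also satisfies
\begin{equation}\label{eq:h-limits}
 \sup_{\re z\ge0}|1-h_s(z)|\le\frac1\nu+o(1),\qquad \sup_{\re z\ge1}|h_s(z)|=o(1).
\end{equation}
Set
\[
 K(z)\coloneqq K_0+h_s(z)J_0+h_s(2-z)J_0^\sharp=\tP-(1-h_s(z))J_0+h_s(2-z)J_0^\sharp.
\]
Then $K(s)=\tP$. On $\re z=0$, the difference $K(z)-\tP$ lies in $\cJ$ and has norm at most $\kappa/\nu+o(1)$ by~\eqref{eq:h-limits}. For small $s$, the operator $K(z)$ is thus a direct sum of two contractions. On $\re z=1$, we have $2-z=\bar z$, so
\[
 K(z)-K_0=h_s(z)J_0+\bigl(h_s(z)J_0\bigr)^\sharp.
\]
This is a $\sharp$-fixed element of $\cJ$ whose norm is $o(1)$, uniformly on the line. Equation~\eqref{eq:ball} completes the proof.
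\end{proof}

\section{The finite-block converse and the exact exponent}\label{sec:converse}
We first state the interpolation bound for a general holomorphic family, because the examples use a different family from the main theorem.

\begin{theorem}[Finite-block converse]\label{thm:finite}
Fix an $(s,Y)$-tilt. Let $K(z)$ be bounded and continuous on $0\le\re z\le1$ and holomorphic in the interior. Suppose that, for all real $t$,
\[
 K(s)\ge\tP,\qquad\op{K(\ii t)}\le1,\qquad\xn{X^{1/2}K(1+\ii t)X^{1/2}}\le c.
\]
Then every $(n,M)$ code and every state $\xi$ on $E^n$ satisfy
\begin{equation}\label{eq:finite}
 f(\code,\xi)\le\Tr[Y^{\otimes n}\xi]\,M^{-s}(Gc^s)^n.
\end{equation}
\end{theorem}
\begin{proof}
With $\cT$ from Lemma~\ref{lem:test}, define
\[
 \Phi(z)\coloneqq\cT\Bigl(\bigl(X^{z/2}K(z)X^{z/2}\bigr)^{\otimes n}\Bigr).
\]
The operator $X^{\ii t/2}$ is a product unitary on $BE$. The two norm bounds in~\eqref{eq:test} therefore give $\op{\Phi(\ii t)}\le1$ and $\op{\Phi(1+\ii t)}\le c^n/M$. By the three-lines theorem, $\op{\Phi(s)}\le(c^n/M)^s$.

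Equation~\eqref{eq:tilt} and the assumption $K(s)\ge\tP$ imply
\[
 0\le UU^\dagger=G\,Y^{1/2}X^{s/2}\tP X^{s/2}Y^{1/2}\le G\,Y^{1/2}X^{s/2}K(s)X^{s/2}Y^{1/2}.
\]
Tensor powers and $\cT$ preserve this order, and $\cT$ commutes with left and right multiplication by operators on $E^n$. The first bound in~\eqref{eq:test} now gives
\[
 f(\code,\xi)\le G^n\op{\Phi(s)}\,\bra\chi Y^{\otimes n}\ket\chi.
\]
Since $\chi$ purifies $\xi$, this is~\eqref{eq:finite}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In either case, Lemmas~\ref{lem:nondegenerate} and~\ref{lem:analytic} provide matched tilts with $\tU_s\to U$ and $\ln G_s=\psi_\bullet(s)$. By Lemmas~\ref{lem:disc} and~\ref{lem:kernel}, Theorem~\ref{thm:finite} applies with $c=1$ for all $s$ in an interval $(0,s_0]$. In the optimized case, $Y_s=I$. In the marginal case, $\cM^\dagger(Y_s)=I$, so $\Tr[Y_s^{\otimes n}\overline\omega]=1$ for every code. This proves~(a).

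We have $\psi_\bullet'(0)=q>0$ and $\psi_\bullet''(0)=v_\bullet>0$. Decrease $s_0$ so that $\psi_\bullet''>0$ on $[0,s_0]$ in both cases, and let $R_0$ be the smaller of the two values $\psi_\bullet'(s_0)$. Every $R\in(q,R_0]$ equals $\psi_\bullet'(s)=\tR_s$ for some $s\in(0,s_0]$. Part~(a) and $f_\wc\le f$ bound the relevant exponents from below by $sR-\psi_\bullet(s)$. Proposition~\ref{prop:direct} and $\gamma\le\gamma_\wc$ bound them from above by the same number. By Lemma~\ref{lem:line}, this number is the supremum in~\eqref{eq:main}. The case $R=q$ follows by continuity, and~(b) is proved.

Finally, $\psi_\bullet'$ has an analytic inverse on this interval, given by $s=\Delta/v_\bullet+O(\Delta^2)$ at $R=q+\Delta$. Substitution into $sR-\psi_\bullet(s)$ proves~(c).
\end{proof}

\begin{remark}[Arbitrary degradable channels]\label{rem:approx}
Let $\cN$ be any degradable channel. Depolarize its environment output with weight $\epsilon>0$, and give the purifying system of this noise to the receiver. The resulting channel $\cN_\epsilon$ has complement $(1-\epsilon)\cM+\epsilon\,\pi_E\Tr$, so it is interior. The receiver may ignore the added system, and data processing shows that no code has smaller fidelity on $\cN_\epsilon$ than on $\cN$. Since $q(\cN_\epsilon)\to q(\cN)$, the bound~\eqref{eq:main-bound}, whose proof did not use nonconstancy, recovers Theorem~2.1 of Ref.~\cite{Wilde}.
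\end{remark}

\subsection{Additivity of the R\'enyi private information}
For $\alpha=1/(1-s)$, the R\'enyi private information of Ref.~\cite{CHT} is given by
\[
 e^{sP^{(1)}_\alpha(\cN)}=\sup_{(p_x,\rho^x)}\sup_{\sigma_E}\inf_{\tau_B}\sum_xp_x\sup_{\eta_B}\inf_{\nu_E}
 \Tr\bigl[U\rho^xU^\dagger(\tau^{-s/2}\eta^s\tau^{-s/2}\otimes\sigma^{s/2}\nu^{-s}\sigma^{s/2})\bigr],
\]
where $\sigma,\tau,\eta,\nu$ are states and $\tau,\nu>0$. Set $\Psi(s)\coloneqq\sup_n\frac sn P_\alpha^{(1)}(\cN^{\otimes n})$. Theorem~2.6 of that reference states that $\gamma(R)=\sup_{0<s<1}\{sR-\Psi(s)\}$. By its Lemma~2.3 and Corollary~3.3, each fixed ensemble contributes a Lipschitz function of $s$ to $\Psi$. Hence $\Psi$ is lower semicontinuous.

\begin{corollary}\label{cor:additive}
Under the assumptions of Theorem~\ref{thm:main}, there is $\alpha_0>1$ such that
\[
 P_\alpha^{(1)}(\cN^{\otimes n})=Q_\alpha^{(1)}(\cN^{\otimes n})=nQ_\alpha^{(1)}(\cN)\qquad\text{for all }n\ge1\text{ and }1<\alpha<\alpha_0.
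\]
\end{corollary}
\begin{proof}
Fix $s\in(0,s_0)$ with $R\coloneqq\psi'(s)<R_0$. Choose a convergent sequence $r_j\to r$ with $r_jR-\Psi(r_j)\to\gamma(R)$. Then $\gamma(R')\ge\gamma(R)+r(R'-R)$ for all $R'$, so $r=\gamma'(R)=s$. Lower semicontinuity gives $\Psi(s)\le sR-\gamma(R)=\psi(s)$. Thus $P_\alpha^{(1)}(\cN^{\otimes n})\le nQ_\alpha^{(1)}(\cN)$.

For a pure input $\ket x$, let $\ket\phi\coloneqq(\tau^{-s/2}\otimes\sigma^{s/2})U\ket x$ and choose $\eta\propto\phi_B$. By the Schmidt decomposition and~\eqref{eq:holder}, the infimum over $\nu$ equals $\langle\phi|\phi\rangle$. Comparison with~\eqref{eq:g} shows that $P_\alpha^{(1)}\ge Q_\alpha^{(1)}$ for every channel. Finally, product inputs give $Q_\alpha^{(1)}(\cN^{\otimes n})\ge nQ_\alpha^{(1)}(\cN)$~\cite[Eq.~(7)]{CT}.
\end{proof}

\subsection{Hermitian kernels and an example at all rates}
A single Hermitian kernel already gives a bound, without the interior assumption. The loss is controlled by the negative part of its spectrum.

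\begin{proposition}\label{prop:gap}
Suppose that the isometry of an $(s,Y)$-tilt has a Hermitian extension kernel $K_0\ge-\kappa I$, where $0\le\kappa<1$. Then~\eqref{eq:finite} holds with
\[
 c=1+c_X\kappa^{1/s},\qquad c_X\coloneqq\max_{\op J\le1}\xn{X^{1/2}JX^{1/2}}.
\]
If the complement of $\tU$ is entanglement breaking, one may take $\kappa=0$.
\end{proposition}
\begin{proof}
Write $K_0=K_+-K_-$ for the positive and negative parts. Since $K_0\tU=\tU$, we have $K_+\ge\tP$. If $\kappa=0$, take $K(z)=K_0$. Otherwise, with $\beta_\kappa$ as in~\eqref{eq:blaschke}, take
\[
 K(z)\coloneqq K_+-\kappa^{-1}\beta_\kappa(\kappa^{z/s})K_-.
\]
This is a contraction on the strip, and $K(s)=K_+$. For $|u|\le\kappa$, we have $|\beta_\kappa(u)-\kappa|=(1-\kappa^2)|u|/|1-\kappa u|\le|u|$. Hence $\op{K(1+\ii t)-K_0}\le\kappa^{1/s}$. Apply~\eqref{eq:kernel-norm} and Theorem~\ref{thm:finite}.

An entanglement-breaking complement $\rho\mapsto\sum_j\Tr[N_j\rho]\mu_j$ has the extension $\rho\mapsto\sum_j\Tr[N_j\rho]\mu_j\otimes\mu_j$. For $u=\sum_kx_k\tU\ket{a_k}$, its kernel satisfies
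\[
 \bra uK_0\ket u=\sum_j\Bigl\|\sqrt{N_j}\sum_k\Tr[\mu_jx_k]\ket{a_k}\Bigr\|^2\ge0
\]
by~\eqref{eq:Gamma}. Every vector has this form, so $K_0\ge0$.
\end{proof}

\begin{corollary}[Complements of Pauli channels]\label{cor:pauli}
Let $\cM$ be a qubit Pauli channel with probabilities $0<p_i\le1/2$ for $i=0,\ldots,3$. Then, for every $R\ge q=H(p)-\ln2$,
\[
 \gamma(R)=\gamma_\wc(R)=\gamma_\marg(R)=\sup_{0<s\le1}\Bigl\{s(R+\ln2)-(1+s)\ln\sum_ip_i^{1/(1+s)}\Bigr\}.
\]
\end{corollary}
\begin{proof}
A Pauli channel is entanglement breaking when all its probabilities are at most $1/2$~\cite{Ruskai}. In particular, $\cN$ is degradable, and concavity and covariance give the stated value of $q$. Write $U=\sum_i\sqrt{p_i}\ket i_B\otimes\mathsf P_i$, where the $\mathsf P_i$ are the Pauli matrices. Let $\tp_i\propto p_i^{1/(1+s)}$ be normalized. Then
\[
 \rho=\sigma=I/2,\qquad\tau=\operatorname{diag}(\tp),\qquad Y=I,\qquad G=2^{-s}\op p_{1/(1+s)}
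\]
is a tilt with $\tU=\sum_i\sqrt{\tp_i}\ket i\otimes\mathsf P_i$, and it is matched in both cases. Since $\max_i\tp_i\le\max_ip_i$, Proposition~\ref{prop:gap} gives the converse for every $s\in(0,1]$. The rate $\tR_s=H(\tp)-\ln2$ is positive and continuous, and it tends to $q$ as $s\downarrow0$. Proposition~\ref{prop:direct} gives equality up to the rate $\tR_1$, and~\eqref{eq:padding} gives equality at larger rates.
\end{proof}

\subsection{The quantum erasure channel}
Let $d\ge2$ and $0<p<1/2$. The erasure channel has $B\cong E\cong\mathbb C^d\oplus\mathbb C\ket e$ and
\[
 U\ket a=\sqrt{1-p}\,\ket a_B\ket e_E+\sqrt p\,\ket e_B\ket a_E.
\]
It is not interior, since $|B|<|A||E|$. It is nondegenerate, because $\Ic(\rho)=(1-2p)H(\rho)$.

By uniqueness, the optimized-case tilt of Lemma~\ref{lem:analytic} is invariant under the unitary group of $\mathbb C^d$. Hence $\rho_s=\pi_A$, and $\tU$ is an erasure isometry with some probability $\tp$. The operator $X$ equals $1/d$ on the unerased branch and $d$ on the erased branch. For small $s$, we obtain
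\begin{equation}\label{eq:erasure-data}
 e^{\psi(s)}=(1-p)d^s+pd^{-s},\qquad \tp=pd^{-s}e^{-\psi(s)},\qquad R_s\coloneqq\psi'(s)=(1-2\tp)\ln d.
\end{equation}
Write $\psi^*(R)\coloneqq\sup_{0<s\le1}\{sR-\psi(s)\}$ and $\lambda\coloneqq p/(1-p)$. By Lemma~\ref{lem:line}, $\psi^*(R_s)=sR_s-\psi(s)$, which equals the binary relative entropy $D(\tp\|p)$.

\begin{theorem}[Erasure channel]\label{thm:erasure}
For $d\ge2$ and $0<p<1/2$, there are $c_1,c_2>0$ such that, for all sufficiently small $s>0$,
\[
 c_1\,s\lambda^{1/s}\le\psi^*(R_s)-\gamma(R_s)\le c_2\,s\lambda^{1/s}.
\]
Since $R_s-q\sim4p(1-p)(\ln d)^2s$, this difference is $\exp[-\Theta(1/\Delta)]$ at the rate $q+\Delta$.
\end{theorem}
\begin{proof}
Set $\kappa\coloneqq\tp/(1-\tp)=\lambda d^{-2s}$.

\emph{Upper bound.}
Consider the degrading channel for $\tU$ with Kraus operators $l_0=\sqrt\kappa\,I_d\oplus\ket e\!\bra e$ and $l_j=\sqrt{1-\kappa}\ket e\!\bra j$ for $1\le j\le d$. Each $(l_j\otimes I)\tU$ has its range in the symmetric subspace. We may therefore take $r_j=l_j$ in the proof of Lemma~\ref{lem:kernel}. For $a,b\in\mathbb C^d$, the kernel acts as
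\begin{align*}
 K_0\ket{e,e}&=\ket{e,e},& K_0\ket{a,e}&=(1-\kappa)\ket{a,e}+\sqrt\kappa\ket{e,a},\\
 K_0\ket{a,b}&=\kappa\ket{b,a},& K_0\ket{e,a}&=\sqrt\kappa\ket{a,e}.
\end{align*}
It is Hermitian with spectrum $\{1,\kappa,-\kappa\}$. Proposition~\ref{prop:gap} gives $\gamma(R_s)\ge\psi^*(R_s)-sc_X\kappa^{1/s}$. Here $\kappa\le\lambda$, and $c_X$ stays bounded as $s\downarrow0$.

\emph{Lower bound.}
We use noisy preprocessing~\cite{KGR} at a very low noise level, where the logarithmic singularity of the entropy dominates; compare Ref.~\cite{Siddhu}. The sender uses basis states labeled by $\mathbb Z_d$ and independently adds one to each letter with probability $\epsilon$. The receiver measures each output in the standard basis. This produces a classical wiretap channel in which exactly one party obtains each noisy letter.

Consider a second independent and identically distributed law for erasures and noise. Erasures have probability $\tp$. Noise has probability $\kappa\epsilon$ on an unerased letter and $\epsilon/\kappa$ on an erased letter. Let $h_2$ be the binary entropy. Under this law, a uniform input has private information $R_s+\delta_1$, where
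\[
 \delta_1\coloneqq\tp\,h_2(\epsilon/\kappa)-(1-\tp)h_2(\kappa\epsilon)=(1-2\tp)\epsilon\ln(1/\epsilon)+O(\epsilon).
\]
The relative entropy per letter from this law to the true one is $D(\tp\|p)+\delta_2$, where
\[
 \delta_2\coloneqq(1-\tp)D(\kappa\epsilon\|\epsilon)+\tp\,D(\epsilon/\kappa\|\epsilon)=(1-2\tp)\epsilon\ln(1/\kappa)+O(\epsilon^2).
\]
The remainders are uniform for small $s$.

At every rate below $R_s+\delta_1$, the wiretap coding theorem~\cite{Devetak,CWY} provides codes whose joint fidelity under the second law tends to one. Fix $\delta>0$. Outside an event of vanishing probability under the second law, the true law of the $n$ erasure and noise variables is at least $e^{-n(D(\tp\|p)+\delta_2+\delta)}$ times the second law. The output state is a positive linear function of this law. Monotonicity of fidelity and~\eqref{eq:padding} therefore give $\gamma(R_s+\delta_1)\le D(\tp\|p)+\delta_2$. By definition, $\psi^*(R_s+\delta_1)\ge D(\tp\|p)+s\delta_1$.

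Choose $\epsilon\coloneqq e^{-L}\kappa^{1/s}=e^{-L}d^{-2}\lambda^{1/s}$, with $L$ a sufficiently large constant. For small $s$,
\[
 (\psi^*-\gamma)(R_s+\delta_1)\ge s\delta_1-\delta_2=(1-2\tp)Ls\epsilon+O(s\epsilon)+O(\epsilon^2)\ge s\epsilon.
\]
Finally, $R_s+\delta_1=R_{s'}$ for some $s'=s+O(\delta_1)=s+o(s^2)$, so $s'\lambda^{1/s'}\sim s\lambda^{1/s}$. The map $s\mapsto s'$ is continuous and takes every sufficiently small positive value. This proves the lower bound.
\end{proof}

\begin{remark}[Both restrictions in Theorem~\ref{thm:main} are needed]
Theorem~\ref{thm:erasure} shows that~\eqref{eq:main} can fail at every rate slightly above capacity for a channel on the boundary. Now fix a small $s$, so that $\gamma(R_s)<sR_s-\psi(s)$ for the erasure channel. Passing to the interior channel $\cN_\epsilon$ of Remark~\ref{rem:approx} cannot increase $\gamma(R_s)$, and it changes $\psi(s)$ continuously. For small $\epsilon$, the formula therefore fails for $\cN_\epsilon$ at the rate $R_s>q(\cN_\epsilon)$.
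\end{remark}

\section{Conclusion}\label{sec:conclusion}
\subsection{Summary}
For every interior degradable channel that is not noiseless, one channel use determines the private strong converse exponent on an interval above capacity. This holds for the optimized, worst-case, and actual-marginal joint fidelities. The converse is exact because the tilted complement has a full-dimensional set of extensions, whose kernels can serve as boundary values for interpolation. The erasure channel lacks this freedom, and its exponent is strictly smaller than the single-letter expression near capacity.

\subsection{Future directions}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{The range of rates.} Our value of $R_0$ comes from a continuity argument. It would be useful to find the largest interval on which~\eqref{eq:main} holds.
\item \emph{Boundary channels.} Theorem~\ref{thm:erasure} leaves a constant factor in the correction undetermined. It does not decide whether the R\'enyi private information of the erasure channel is additive.
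\item \emph{The actual marginal.} Ref.~\cite{RT} determines the exponent of randomness extraction with a fixed adversary marginal. For private communication, the corresponding exponent of a general channel lies outside the scope of our method.
\end{enumerate}

\section*{Statement on AI-assisted preparation}
This manuscript, including its proofs, was prepared by an AI system. It has not been independently refereed.

\appendix
\section{The analytic family of tilts}\label{app:analytic}
This appendix proves Lemma~\ref{lem:analytic}. We locate the maximizers for a given $Y$, choose $Y$, and read the tilt equations from stationarity. We repeatedly use the envelope rule: the variation of a stationary variable does not contribute to a first derivative.

\subsection{Locating the maximizers}
For states $\theta_{BE}$ and $\sigma_E$, define
\[
 k_s(\theta,\sigma)\coloneqq\frac1s\ln\op{\Tr_E[\sigma^s\theta]}_{1/(1+s)}=\inf_\tau\frac1s\ln\Tr[\theta(\tau^{-1}\otimes\sigma)^s].
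\]
For fixed $s>0$, the first expression is continuous in $(\theta,\sigma)$, with values in $[-\infty,\infty)$. By monotonicity of power means, the second decreases as $s\downarrow0$ to
\[
 k_0(\theta,\sigma)\coloneqq H(\theta_B)+\Tr[\theta_E\ln\sigma].
\]
Since $\tau_*,\sigma_*>0$, both $k$ and the minimizing $\tau$ extend real analytically to a neighborhood of $(0,\theta_*,\sigma_*)$. The envelope rule gives $\partial_sk_s(\theta_*,\sigma_*)|_{s=0}=v/2$.

Let $y$ range over a fixed large ball in $\cY$, and put $Y=I+sy$. Since $\cM^\dagger(y)=0$,
\[
 t\coloneqq\Tr[\cM(\rho)Y^{-1}]=1+s^2\Tr[\cM(\rho)y^2]+O(s^3).
\]
With $\theta\coloneqq U_Y\rho U_Y^\dagger/t$, we have
\begin{equation}\label{eq:ell}
 \ell(s,y,\rho,\sigma)\coloneqq\frac1s\ln g_s(\rho,\sigma,I+sy)=\frac{\ln t}s+k_s(\theta,\sigma).
\end{equation}
This function is analytic for $(s,\rho,\sigma)$ near $(0,\rho_*,\sigma_*)$. At $s=0$ it equals $\Ic(\rho)-D(\cM(\rho)\|\sigma)$, independently of $y$. By nondegeneracy, this limit has the unique maximizer $(\rho_*,\sigma_*)$. Its Hessian there is negative definite, since the first term is strictly concave in $\rho$ and the second is strictly concave in $\sigma-\cM(\rho)$ to second order.

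Suppose that $s_j\downarrow0$, that the $y_j$ are bounded, and that global maximizers $(\rho_j,\sigma_j)$ converge to $(\rho,\sigma)$. Let $\theta_j$ be the corresponding states in~\eqref{eq:ell}. For each fixed $r>0$,
\[
 k_r(U\rho U^\dagger,\sigma)=\lim_jk_r(\theta_j,\sigma_j)\ge\limsup_jk_{s_j}(\theta_j,\sigma_j)\ge\lim_j\ell(s_j,y_j,\rho_*,\sigma_*)=q.
\]
Letting $r\downarrow0$ gives $(\rho,\sigma)=(\rho_*,\sigma_*)$. Thus all global maximizers approach this point, uniformly in $y$. By the analytic implicit function theorem, the maximizer is unique for small $s$ and analytic in $(s,y)$.

\subsection{Choosing the weight}
Write $\max_{\rho,\sigma}\ell=q+s\,\varphi(s,y)$, where $\varphi$ is analytic. At $\rho=\rho_*$, we have $\theta=\theta_*-\frac s2(y\theta_*+\theta_*y)+O(s^2)$. The derivative of $k_0(\cdot,\sigma_*)$ at $\theta_*$ in a traceless direction $\dot\theta$ is $\Tr[\dot\theta\iota]$. Equation~\eqref{eq:ell} and the envelope rule therefore give
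\[
 \varphi(0,y)=\Tr[\sigma_*y^2]+\frac v2-\frac12\Tr[\theta_*(y\iota+\iota y)]=\frac12\Tr\bigl[\theta_*\bigl((\iota-y)^2+y^2\bigr)\bigr].
\]
This is a strictly convex quadratic function on $\cY$, with minimum $v_\bullet/2$. Take the ball large enough to contain the minimizer in its interior. The implicit function theorem continues the minimizer to an analytic family $y_s$ of stationary points of $\varphi(s,\cdot)$. In the optimized case, $y_s=0$. Set $Y_s\coloneqq I+sy_s$, let $(\rho_s,\sigma_s)$ be the corresponding maximizer, and put $G_s\coloneqq g_s(\rho_s,\sigma_s,Y_s)$. Then $\ln G_s=sq+\frac12s^2v_\bullet+O(s^3)$.

\subsection{The tilt equations}
Drop the subscript $s$, and let $\tau$ attain the infimum in~\eqref{eq:g}. The optimality conditions in $\tau$, $\rho$, and $\sigma$ are, respectively,
\begin{equation}\label{eq:stationary}
 \Tr_E[\sigma^sU_Y\rho U_Y^\dagger]=G\tau^{1+s},\qquad
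 U_Y^\dagger(\tau^{-s}\otimes\sigma^s)U_Y=GI_A,\qquad
 \Tr_B[\tau^{-s}U_Y\rho U_Y^\dagger]=G\sigma^{1-s}.
\end{equation}
For the last condition, use the variable $Z=\sigma^s$. The trace in~\eqref{eq:g} is linear in $Z$, and the constraint $\Tr Z^{1/s}=1$ has normal direction $\sigma^{1-s}$. Each multiplier equals $G$, as one sees by pairing the equations with $\tau^{-s}$, $\rho$, and $\sigma^s$. Equations~\eqref{eq:stationary} say exactly that these data form an $(s,Y)$-tilt.

In the marginal case, vary $Y$ in a direction $\dot Y\in\cY$. Then $\dot U_Y=CU_Y$, where $C$ is the derivative of $Y^{-1/2}$ multiplied on the right by $Y^{1/2}$. Differentiating $Y^{-1}=Y^{-1/2}Y^{-1/2}$ gives $C+C^\dagger=-Y^{-1/2}\dot YY^{-1/2}$. By the envelope rule and the last equation in~\eqref{eq:stationary}, the derivative of $\ln\max_{\rho,\sigma}g_s$ is
\[
 \Tr[\sigma(C+C^\dagger)]=-\Tr[\xi_0\dot Y].
\]
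This vanishes at $Y_s$. Thus $\xi_0$ is orthogonal to the kernel of $\cM^\dagger$, so it lies in the image of $\cM$ on Hermitian operators. Let $\cM^+$ be a linear right inverse of $\cM$ on this image, and put $\rho'\coloneqq\rho_*+\cM^+(\xi_0-\sigma_*)$. Then $\cM(\rho')=\xi_0$. Since $\xi_0\to\sigma_*$, the operator $\rho'$ is positive definite for small $s$. Its trace is $\Tr[\rho'\cM^\dagger(Y)]=\Tr[\xi_0Y]=1$. The tilt is therefore matched.

By definition, $\psi_\bullet(s)\le\ln G_s$, and Lemma~\ref{lem:line} with $r=s$ gives the reverse inequality. The same lemma shows that the line of slope $\tR_s$ supports the differentiable function $\psi_\bullet$ at $s$. Hence $\tR_s=\psi_\bullet'(s)$, which completes the proof of Lemma~\ref{lem:analytic}.

\end{document}
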